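# Exact Fitting of a Personalized Heparin Model with a Continuous Elimination Rate Takes Quasi-Polynomial Time under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model based treatment planning requires fitting a dynamic model to each patient, which is difficult when the state that drives the model is never observed. He and Mintz (2023) describe heparin by a piecewise linear model with six unknown parameters. They restrict the first-order elimination rate to a finite set and maximize the likelihood by mixed integer programming. In this paper we determine how far this estimation result can be improved under Laplace measurement noise. With $m$ candidate rates and $T$ doses, $m(T+1)$ linear programs give the exact estimate. With an interval of rates, the smallest total residual can be compared exactly with a threshold in time $N^{O(\log N)}$, where $N$ is the input length. Our main result is a matching lower bound, which holds whenever the fixed ranges of the model accommodate a patient with saturated elimination. The Exponential Time Hypothesis (ETH) then rules out time $N^{o(\log N)}$, even for approximating the smallest total residual within a constant factor on records with five lab measurements. Under the same condition on the ranges, and without ETH, a likelihood level set has $T^{\Theta(\log T)}$ connected components in the worst case. The hard records use finely tuned doses, so the lower bounds concern estimation at high precision.

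**Key words:** personalized healthcare, system identification, parametric optimization, computational complexity

## 1. Introduction

A decision maker who controls a partially known system must repeatedly fit a model to the available data. When the model has only a few parameters, one expects this to be the easy step. The expectation is less secure when the system switches between regimes according to a hidden state. The parameters then determine which regime was active in each period, and $T$ periods allow $2^T$ conceivable histories.

In this paper we study this difficulty in the heparin model of He and Mintz (2023). Its hidden concentration is a scalar, and its update is increasing, convex and nonexpansive. We show that this structure eliminates all but quasi-polynomially many histories. We then construct doses for which quasi-polynomially many remain, and use them to encode a hard search problem.

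### 1.1. Fitting the Heparin Model

Heparin is eliminated at a roughly constant rate $k$ when its concentration is high. At low concentrations, a roughly constant fraction $\alpha$ remains after each hour. Clinicians observe only a noisy clotting time, the aPTT.

He and Mintz estimate $\alpha$, $k$ and four aPTT parameters by maximum likelihood. Their Assumption 1 confines $\alpha$ to a finite set, which leads to a mixed integer linear program. They report that solvers could not certify optimality within four hours, and they propose a Benders decomposition with a finite termination guarantee but no running time bound. This leaves open whether integer programming is needed and whether the finiteness assumption can be removed at moderate cost.

### 1.2. Related Literature

Our results relate to three streams of research: identification of switching systems, parametric optimization, and conditional lower bounds.

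Mixed integer programming is an established method for piecewise affine identification (Roll et al. 2004). Lauer (2015) showed that the problem is NP-hard, but polynomial for data in general position once the dimension and the number of modes are fixed. There the regime depends on observed regressors, whereas here it depends on a simulated state. Hardness of neural network training in fixed dimension uses a growing number of neurons (Froese and Hertrich 2023). General recurrent networks can have exponentially many behaviors with a fixed number of weights (Koiran and Sontag 1998). We know of no earlier superpolynomial lower bound for the heparin model.

The closest technical precedent is the parametric shortest path problem. Gusfield (1980) bounded its number of breakpoints by $n^{O(\log n)}$, and Carstensen (1983) proved a matching lower bound. Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019) refined her construction. We borrow two ideas from this work. One is to prove an upper bound by halving. The other is to multiply the number of pieces by $n$ using a constant number of recursive copies. Those constructions store information in the choice among many vertices, and graphs of bounded treewidth have only polynomially many breakpoints (see Gajjar and Radhakrishnan 2019). Our construction must work with a single monotone scalar and one kind of kink.

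Quasi-polynomial complexity is known for other natural problems, such as computing the VC dimension (Papadimitriou and Yannakakis 1996). Our reduction passes through choosing one number from each of $K$ tables with sum zero, a standard source of hardness under ETH (Pătraşcu and Williams 2010).

### 1.3. Contributions

We make three contributions, all for Laplace noise.

1. We show that estimation with a finite set of rates reduces to polynomially many linear programs. For an interval of rates we give an exact quasi-polynomial decision algorithm (Theorem 1).

2. We show that, under ETH and Assumption 1 below, the exponent of that algorithm is optimal up to a constant factor (Theorem 2). The number of parameters, their ranges and the number of measurements are all fixed. The combinatorial instance is encoded in the doses.

3. Under Assumption 1 alone, we construct records whose likelihood has $T^{\Omega(\log T)}$ separated local maxima (Theorem 3). Thus no decomposition into polynomially many convex problems exists in general.

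### 1.4. Paper Overview

Section 2 describes the model and Section 3 gives the algorithms. Section 4 develops the lower bounds, and Section 5 concludes. Complete proofs are in the appendix.

## 2. Model Description

In this section we state the dynamics and the estimation problem of He and Mintz (2023).

### 2.1. Heparin and aPTT Dynamics

Let $u_t$ be the dose, $x_t$ the concentration, $y_t$ the aPTT and $y_{bt}$ its medium term baseline. Starting from $x_0=0$,

$$
\begin{aligned}
x_t&=h(x_{t-1})+u_t,\qquad h(x)=\max\{\alpha x,\;x-k\},\\
y_t&=\gamma_1y_{t-1}+(1-\gamma_1)y_{b,t-1}+bx_t,\\
y_{bt}&=\gamma_2y_{b,t-1}+\gamma_3y_{t-1}+\gamma_4y_b .
\end{aligned}\tag{1}
$$

The constants $\gamma_i\in(0,1)$ are fixed rationals with $\gamma_2+\gamma_3+\gamma_4=1$. The unknown is $\theta=(\alpha,k,b,y_0,y_{b0},y_b)$.

Elimination saturates at $\tau=k/(1-\alpha)$. In terms of $\xi_t=x_t-\tau$,

$$
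\xi_t=\phi_\alpha(\xi_{t-1})+u_t-k,\qquad \phi_\alpha(\xi)=\max\{\xi,\alpha\xi\}.\tag{2}
$$

The *pattern* of $(\alpha,k)$ is the set of hours $t\le T$ with $\xi_t>0$.

The vector $v_t=(y_t-y_b,\;y_{bt}-y_b)^\top$ satisfies

$$
v_t=\Gamma v_{t-1}+bx_t\begin{pmatrix}1\\0\end{pmatrix},\qquad 
\Gamma=\begin{pmatrix}\gamma_1&1-\gamma_1\\ \gamma_3&\gamma_2\end{pmatrix}.\tag{3}
$$

Both row sums of $\Gamma^2$ are below one, so $\Gamma^s$ decays geometrically. We write

$$
g_s=(\Gamma^s)_{11}>0,\qquad G=\sum_{s\ge0}g_s=\frac{1-\gamma_2}{(1-\gamma_1)\gamma_4}.
$$

### 2.2. The Estimation Problem

Fix compact intervals $\mathcal U,\mathcal X,\mathcal Y\subset[0,\infty)$ and $\mathcal K,\mathcal B\subset(0,\infty)$ with rational endpoints. Let $\mathcal A\subset(0,1)$ be such an interval or a finite set of rationals. We call $\theta$ *feasible* if $(\alpha,k,b)\in\mathcal A\times\mathcal K\times\mathcal B$, and $x_t\in\mathcal X$ and $y_t,y_{bt},y_b\in\mathcal Y$ for $0\le t\le T$.

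A *record* consists of rational doses $u_1,\dots,u_T\in\mathcal U$, with $T\ge2$, and rational measurements $\tilde y_t$ at hours $t\in\mathcal O\subseteq\{1,\dots,T\}$. Its bit length is $N\ge T$. Under independent Laplace noise of a common scale, maximizing the likelihood means computing

$$
\ell^*=\min_{\theta\text{ feasible}}\ell(\theta),\qquad 
\ell(\theta)=\sum_{t\in\mathcal O}|\tilde y_t-y_t(\theta)|.\tag{4}
$$

We write $\mathcal C(\nu)$ for the set of feasible $\theta$ with $\ell(\theta)\le\nu$.

## 3. Algorithms for Parameter Estimation

In this section we bound the number of patterns and use the bound to solve (4).

### 3.1. Counting Patterns

A *segment* is a nonempty sequence of nonnegative doses together with one of two starting values for (2), either $\xi=-\tau$ or $\xi=0$.

**Proposition 1.** *Consider a segment of $L$ doses and $\alpha\in(0,1)$. Its final value of $\xi$ decreases in $k\ge0$ at rate at least one and has a unique zero $\kappa(\alpha)$. Moreover $\kappa=\max_\pi f_\pi$, where $\pi$ ranges over the choices of branch of $\phi_\alpha$ in steps $2,\dots,L$. Each $f_\pi$ is a ratio of polynomials of degree at most $L$, with denominator positive on $(0,1)$. The branches actually used at $k=\kappa(\alpha)$ attain the maximum.*

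For fixed $\alpha$ the patterns are therefore nested, and there are at most $T+1$ of them. As $\alpha$ varies, the curves $\kappa$ of different prefixes can cross.

**Proposition 2.** *Any $T$ nonnegative doses have $T^{O(\log T)}$ patterns as $(\alpha,k)$ ranges over $(0,1)\times(0,\infty)$.*

On the curve $k=\kappa(\alpha)$ both ends of the trajectory are known. The proof reads the first half of the pattern forward and the second half backward, so only segments of half the length are needed.

### 3.2. Exact Estimation

**Theorem 1.**

*(i) If $\mathcal A$ is finite, problem (4) reduces to at most $|\mathcal A|(T+1)$ linear programs. It is solvable in time polynomial in $N$ and the bit length of $\mathcal A$.*

*(ii) If $\mathcal A$ is an interval, every $\mathcal C(\nu)$ has $T^{O(\log T)}$ connected components. For rational $\nu$, one can decide whether $\ell^*\le\nu$ in time $T^{O(\log T)}$ times a polynomial in $N$ and the bit length of $\nu$.*

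Both parts enumerate the patterns and solve a problem of fixed dimension for each. In particular, the decision problem in (ii) is not NP-hard unless all of NP is solvable in quasi-polynomial time.

## 4. Lower Bounds for Parameter Estimation

In this section we show that both bounds in Theorem 1(ii) have the right order in the exponent.

### 4.1. Problem Formulation and Preliminaries

**Assumption 1.** *We have $\mathcal A=[\lambda,\bar\alpha]$ with $\lambda<\bar\alpha$. There are a rational $k_0$ in the interior of $\mathcal K$ and a rational $b_0\in\mathcal B$ such that, with $\bar x=2k_0/(1-\lambda)$, we have $[0,2k_0]\subseteq\mathcal U$ and $[0,\bar x]\subseteq\mathcal X$, and $\mathcal Y$ has length at least $2b_0G\bar x$.*

This says that some admissible patient can be dosed past saturation without violating the state bounds. The experiments of He and Mintz use $\mathcal K=[0.1,5000]$, $\mathcal B=[0.1,10]$, $\mathcal X=[0,5000]$, $\mathcal Y=[0,150]$ and doses up to $3000$. If their five rates are replaced by $[0.5,0.707]$, the assumption holds with $k_0=1/8$ and $b_0=0.1$ whenever $G\le1500$.

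We first work with an idealized form of (2). A *program* is a finite list of instructions acting on a real register $z$, each of the form

$$
z\leftarrow\phi_\lambda(z)\qquad\text{or}\qquad z\leftarrow\mu z+p(a).
$$

Here $\mu>0$ is rational and $p$ is a rational polynomial of degree at most two in a real variable $a$. The output of a program is increasing in its input.

Let $[n]=\{1,\dots,n\}$. A function $w$ on $[n]^K$ is an *additive weight* if it is given by rational tables as $w(j)=\sum_{i=1}^Kw_i(j_i)$, with $\sum_i\max_d|w_i(d)|\le1$.

### 4.2. Programs with Many Peaks

**Proposition 3.** *Let $n\ge2$ and $K\ge0$. There are $H\ge1$ and nonconstant affine functions $r_j$, $j\in[n]^K$, whose intervals $I_j=\{a:|r_j(a)|\le H\}$ are disjoint subsets of $[0,1]$, with the following property. For every additive weight $w$, some program has output $F_w(a)$ on input $0$, where*

$$
F_w(a)=w(j)-r_j(a)^2\quad\text{for }a\in I_j,\qquad F_w(a)\le-H\quad\text{for all other }a\in\mathbb R .
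$$

*The program can be constructed in time polynomial in $2^K$, $n$ and the bit length of $w$.*

Thus the single variable $a$ selects one entry from each of $K$ tables. The construction rests on the identity

$$
mr^2+(r-c)^2-\frac{m}{1+m}c^2=\frac{((1+m)r-c)^2}{1+m}.\tag{5}
$$

Call this quantity $D$. Suppose we have subroutines that subtract $r^2$ and $(r-c)^2$ from the register. Then we can build the maps $z\mapsto(z-D)/m$ and $z\mapsto mz-D$, each maximized over $n$ values of $m$. Applying the first twice and then the second twice gives $z-2((1+m)r-c)^2$. The slope in $z$ no longer depends on $m$, so this is a subroutine of the original kind with $n$ times as many peaks.

### 4.3. From Programs to Patient Records

**Proposition 4.** *Suppose Assumption 1 holds. Given $n$, $K$, an additive weight $w$ and an integer $\rho\ge1$, one can construct a record with five measurements and rationals $\eta,\nu>0$ such that:*

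*(i) if $w(j)=0$, some feasible $\theta$ with $\alpha\in\lambda+\eta I_j$ has $\ell(\theta)\le\nu/\rho$;*

*(ii) every $\theta\in\mathcal C(\nu)$ has $\alpha\in\lambda+\eta I_j$ for some $j$ with $w(j)=0$.*

*The construction takes time polynomial in $2^K$, $n$, $\log\rho$ and the bit length of $w$.*

The record gives a bolus every third hour. Along one curve in the $(\alpha,k)$ plane, the peak concentrations converge to the saturation threshold, and small changes to the doses then execute a program. One measurement serves as a reference, two force $(\alpha,k)$ close to this curve, and the last two test $F_w$ and $F_{-w}$. Part (ii) uses only the order of the five predictions, so the other four parameters cannot produce a spurious fit.

### 4.4. Optimality of the Quasi-Polynomial Bound

ETH asserts that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$.

**Theorem 2.** *Suppose Assumption 1 and ETH hold. No algorithm with running time $N^{o(\log N)}$ approximates $\ell^*$ within a constant factor, even on records with five measurements. The same holds for deciding whether $\ell^*\le\nu$, with $\nu$ counted in the input.*

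The proof splits $K^2$ Subset Sum items into $K$ groups and tabulates the $2^K$ subset sums of each group. Taking $w=0$ instead gives an unconditional result.

**Theorem 3.** *Suppose Assumption 1 holds. For every large $T$ there are a record with $T$ doses and five measurements, and a level $\nu$, such that $\mathcal C(\nu)$ splits into $T^{\Omega(\log T)}$ disjoint nonempty compact parts. Each part contains a local maximizer of the likelihood. The doses have $T^{\Omega(\log T)}$ patterns.*

**Remark 1.** The level $\nu$ and the dose changes are exponentially small in a power of $N$. The theorems do not say that typical clinical records are hard. Nor do they exclude an algorithm with additive error $\epsilon$ whose running time is polynomial in $N$ and $1/\epsilon$.

### 4.5. Managerial Insights

1. *A grid of rates removes the need for integer programming.* Sweeping through $k$ and solving linear programs gives a certified optimum.

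2. *Removing the grid has an intrinsic cost.* With a continuous rate, an exact decomposition into convex problems needs $T^{\Omega(\log T)}$ pieces on some records. A continuous change of variables does not help, because the level set within each piece is connected.

## 5. Conclusion

We determined the worst case complexity of fitting the heparin model of He and Mintz under Laplace noise. The problem is polynomial for a finite set of elimination rates. For an interval of rates, under Assumption 1 and ETH, its decision version has complexity $N^{\Theta(\log N)}$. The constant in the exponent remains open.

## Appendix A. Proofs of Results in the Text

### Proof of Proposition 1

The first step gives $\xi=u_1-k/(1-\alpha)$ or $\xi=u_1-k$. Both branches of $\phi_\alpha$ are increasing. Hence the final value is

$$\max_\pi\{A_\pi(\alpha)-kB_\pi(\alpha)\},$$

and the branches actually used attain the maximum. By induction, $A_\pi\ge0$ and $B_\pi\ge1$ on $(0,1)$. Also $(1-\alpha)A_\pi$ and $(1-\alpha)B_\pi$ are polynomials of degree at most $L$. All claims follow with $f_\pi=A_\pi/B_\pi$. ∎

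### Proof of Proposition 2

Let $V(L)$ be the least number with the following property. For any two segments of length at most $L$, one can delete at most $V(L)$ points from $(0,1)$ so that $\kappa-\kappa'$ has constant sign, possibly zero, on each remaining interval. For length one the curves are affine, so $V(1)\le1$.

Take a segment of length $L'\le2L$ and set $k=\kappa(\alpha)$, so that $\xi_{L'}=0$. For $1\le i<L'$ we define a curve $\kappa_i$ that determines whether $\xi_i>0$.

- If $i\le L$, let $\kappa_i$ belong to the first $i$ doses with the original start. Then $\xi_i>0$ exactly when $k<\kappa_i(\alpha)$.
- If $i>L$, let $\kappa_i$ belong to doses $i+1,\dots,L'$ with start $0$. These doses define a strictly increasing map that sends $\xi_i$ to $0$. So $\xi_i>0$ exactly when the map sends $0$ to a negative number, that is, when $k>\kappa_i(\alpha)$.

All these segments have length at most $L$. After deleting at most $2L^2V(L)$ points, the order of the $\kappa_i$, including ties, is constant on each remaining interval. A number has at most $4L$ positions relative to this order, and the position of $k$ determines the branches. By Proposition 1, on each interval $\kappa$ is the maximum of at most $4L$ fixed functions $f_\pi$.

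Do this for two segments. We delete at most $4L^2V(L)$ points. On each remaining interval there are at most $16L^2$ pairs $(f_\pi,f'_{\pi'})$, and the functions in a pair are identical or agree in at most $4L$ points. Deleting these points too fixes the sign of $\kappa-\kappa'$. Therefore

$$
V(2L)\le4L^2V(L)+64L^3\big(4L^2V(L)+1\big).
$$

This gives $V(2L)+1\le260L^5(V(L)+1)$, so $V(T)\le T^{O(\log T)}$.

Finally consider the $T$ prefixes of the given doses. We can partition $(0,1)$ into at most $T^2V(T)+1$ points and intervals, on each of which their curves have a constant order. Each order allows at most $T+1$ patterns. ∎

### Proof of Theorem 1

(i) Fix $\alpha$. The zeros $\kappa(\alpha)$ of the $T$ prefixes cut $\mathcal K$ into at most $T+1$ closed intervals, and on each of them every $x_t$ is affine in $k$. We compute these intervals by increasing $t$, adding at most one breakpoint per step. All numbers come from the expressions $A_\pi(\alpha)$ and $B_\pi(\alpha)$, so they have polynomial bit length.

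On an interval $[k',k'']$ we use $bk$ as a variable in place of $k$, as in Proposition 1 of He and Mintz (2023). Then $bx_t$, $y_t$ and $y_{bt}$ are linear in $(b,bk,y_0,y_{b0},y_b)$. The constraints $k\in[k',k'']$ and $x_t\in\mathcal X$ become linear after multiplication by $b>0$. Minimizing (4) is thus a linear program.

(ii) We use the following facts (Basu et al. 2006, Chapters 7 and 13). Consider $s$ polynomials of degree at most $D$ in a fixed number of variables. The nonempty sets on which they have prescribed signs have $(sD)^{O(1)}$ connected components in total. For rational coefficients, the realizable sign vectors can be listed in time polynomial in $s$, $D$ and the bit length.

For a fixed pattern, all states are polynomials in $\theta$ of degree $O(T)$, and the pattern is enforced by sign conditions on $(1-\alpha)x_t-k$. We list the patterns of the first $t$ doses for $t=1,\dots,T$ by testing both extensions of each pattern already found. By Proposition 2 this takes $T^{O(\log T)}$ tests.

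For each full pattern, list the realizable sign vectors of the residuals. For each sign vector, $\ell$ is a polynomial. The corresponding part of $\mathcal C(\nu)$ is therefore defined by $O(T)$ polynomial inequalities of degree $O(T)$ in six variables. We can test it for emptiness in polynomial time. Each pattern contributes $T^{O(1)}$ connected components, and both claims follow. ∎

### Proof of Proposition 3

Let $m_1$ be the least power of $1/\lambda$ that is at least $3$, and put

$$
m_d=m_1^d\quad(d\in[n]),\qquad M=1+m_n,\qquad H=200M^3,\qquad\sigma=H^{-2}.
$$

*Envelopes.* Consider a maximum of rational affine functions of $z$ whose slopes are the $m_d$, or whose slopes are the $1/m_d$. We call it an envelope. List its breakpoints as $\zeta_1\le\zeta_2\le\cdots$, repeating a breakpoint $s$ times if the slope grows there by the factor $\lambda^{-s}$. The list has length $O(n)$.

Apply $z\leftarrow\phi_\lambda(z-\zeta_i)+\zeta_i$ in this order. The $i$th map fixes $[\zeta_i,\infty)$ pointwise and maps $(-\infty,\zeta_i)$ into itself. So the composition has slope $\lambda^{\#\{i:\zeta_i>z\}}$, and one more affine instruction gives the envelope. Every envelope is thus a program with $O(n)$ instructions.

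*Induction hypothesis.* For every rational $c$ with $|c|\le2$ and every additive weight $w$, we construct a program $P_{c,w}$ such that:

- **(a)** $P_{c,w}(z,a)=z-(r_j(a)-c)^2+w(j)$ if $a\in I_j$ and $|z|\le H^3$;
- **(b)** $P_{c,w}(z,a)\le-H$ if $a\notin\bigcup_jI_j$ and $z\le0$.

The proposition is the case $c=z=0$. For $K=0$ there is one index and $w=0$. We take $r(a)=H(2a-1)$ and the single instruction $z\leftarrow z-(r(a)-c)^2$.

*The new intervals.* Assume the hypothesis for $K$. For $j\in[n]^K$ and $d\in[n]$, define

$$
r_{jd}=\frac{(1+m_d)r_j-1}{\sigma},\qquad c'=1+\sigma c,
$$

$$
D_d=\frac{((1+m_d)r_j-c')^2}{1+m_d}=\frac{\sigma^2(r_{jd}-c)^2}{1+m_d}.
$$

On $I_{jd}$ we have $|(1+m_d)r_j-1|\le1/H\le1/8$, so $I_{jd}\subset I_j$. For $e\ne d$, the ratio $(1+m_e)/(1+m_d)$ is at least $2$ or at most $1/2$. Hence on $I_{jd}$ the number $(1+m_e)r_j$ is at least $7/4$ or at most $9/16$. The new intervals are therefore disjoint. Since $|c'-1|\le1/8$, we also have on $I_{jd}$

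$$
D_d\le\sigma^2(H+2)^2\le\frac1H,\qquad D_e\ge\frac1{16M}\quad(e\ne d).\tag{6}
$$

*The new program.* Write $w(j,d)=w'(j)+w_{K+1}(d)$. Using the programs of level $K$, define the following lists, executed from left to right:

$$
\begin{aligned}
E^-:&\quad P_{c',0};\quad z\leftarrow\max_d\Big\{\frac z{m_d}+\frac{c'^2}{1+m_d}\Big\};\quad P_{0,0},\\
E^+_w:&\quad P_{0,0};\quad z\leftarrow\max_d\Big\{m_dz+\frac{m_dc'^2}{1+m_d}+2\sigma^2w_{K+1}(d)\Big\};\quad P_{c',\,2\sigma^2w'} .
\end{aligned}
$$

The program of level $K+1$ is

$$
z\leftarrow2\sigma^2z;\quad E^-;\quad E^-;\quad E^+_0;\quad E^+_w;\quad z\leftarrow z/(2\sigma^2).
$$

Suppose $a\in I_j$ and the input has $|z|\le H^3$. After the first instruction the register has absolute value at most $2/H$. As long as (a) applies, each of the eight calls moves it by at most $(H+2)^2+1\le2H^2$. Two envelopes return absolute value at most $|z|+5$, and the other two at most $M|z|+5$. The absolute value of the register therefore stays below $M^2(21+16H^2)\le H^3$, so (a) applies to every call. By (5), during this run

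$$
E^-(z)=\max_d\frac{z-D_d}{m_d},\qquad 
E^+_w(z)=\max_d\{m_dz-D_d+2\sigma^2w(j,d)\}.\tag{7}
$$

*Property (a).* Let $a\in I_{jd}$ and $z_0=2\sigma^2z$. Choosing the index $d$ in all four maxima gives

$$
z_1=\frac{z_0-D_d}{m_d},\qquad z_2=\frac{z_1-D_d}{m_d},\qquad z_3=z_1-2D_d,
$$

$$
z_4=z_0-2(1+m_d)D_d+2\sigma^2w(j,d).
$$

By (6), $|z_0|,\dots,|z_3|\le5/H$. At each of these inputs, the term with index $d$ in (7) is at least $-6M/H$. Every other term is at most $6M/H-1/(16M^2)$, which is smaller because $H>192M^3$. So $d$ does attain all four maxima. The output is $z_4/(2\sigma^2)=z-(r_{jd}-c)^2+w(j,d)$.

*Property (b).* By monotonicity we may take input $0$. Suppose $a$ lies in $I_j$ but in no $I_{jd}$. Then every $D_d$ is at least $\sigma^2(H-2)^2/M$. By (7) the first three maps keep the register nonpositive, and the output is at most $1-(H-2)^2/(2M)\le-H$.

Suppose instead that $a$ lies in no $I_j$. Each call sends a nonpositive value to at most $-H$. Each envelope sends a value at most $-H$ to at most $5-H/M\le0$. The output is therefore at most $-H/(2\sigma^2)\le-H$.

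*Size.* Each level uses eight calls and $O(n)$ further instructions, for $O(8^Kn)$ instructions in all. Each level of recursion adds $O(n)$ bits to $c$ and to the table entries. This gives the stated construction time. ∎

### Proof of Proposition 4

*Conventions.* After merging affine instructions, a program on input $0$ has the form $\hat z_0=0$, $\hat z_i=\mu_i\phi_\lambda(\hat z_{i-1})+\hat p_i(a)$ for $1\le i\le L$. Put $z_i=\hat z_i\prod_{l>i}(\mu_l/\lambda^2)$. Since $\phi_\lambda$ is positively homogeneous,

$$
z_0=0,\qquad z_i=\lambda^2\phi_\lambda(z_{i-1})+p_i(a),\tag{8}
$$

with rational polynomials $p_i$ of degree at most two. The output is $z_L$.

Write $F_w$ and $F_{-w}$ in this form. Let $S$ be the total bit length of these two forms, $w$ and $\rho$. We write $O^*(f)$ for a quantity of absolute value at most $2^{C_0S}f$, where $C_0$ depends only on the fixed constants of the model. We take $\delta=2^{-CS}$ for a sufficiently large constant $C$, so that any $O^*(\delta)$ below is smaller than any prescribed $2^{-O(S)}$. Set $\eta=\delta^4$.

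Let $\beta=\max\{\bar\alpha,\,1-\min\mathcal K/\max\mathcal X\}<1$, so that $h(x)\le\beta x$ on $\mathcal X$. Choose an integer $W=O(\log(1/\delta))$ with $\beta^W\le\delta^{11}$ and $\|\Gamma^W\|_\infty\le\delta^{11}$.

*Blocks.* For a polynomial $q(\alpha)=q_2\alpha^2+q_1\alpha+q_0$, the *$q$-block* consists of the three doses

$$
\frac{k_0}2+q_2,\qquad\frac{k_0}2+q_1,\qquad\frac{k_0}2(2+\lambda+\lambda^2)+q_0 .
$$

Define

$$
\bar k(\alpha)=\frac{k_0}2\Big(1+\frac{1+\lambda+\lambda^2}{1+\alpha+\alpha^2}\Big),
$$

which lies in $(k_0/2,k_0]$ for $\alpha\in\mathcal A$ and equals $k_0$ at $\lambda$. If $\xi$ is negative after each of the first two doses, then by (2) the block acts as

$$
\xi\mapsto\alpha^2\phi_\alpha(\xi)+q(\alpha)+(1+\alpha+\alpha^2)(\bar k(\alpha)-k).\tag{9}
$$

This is so when $|\xi|$, $|k-k_0|$ and the $|q_i|$ are all at most $k_0/10$. It is also so when $\xi\le0$, $q=0$ and $k=\bar k(\alpha)$.

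The *warm-up* consists of $W$ blocks with $q=0$. Let $\xi^\circ$ be the value after the warm-up, starting from $x=0$. If $k=\bar k(\alpha)$, then $\xi^\circ=-\alpha^{3W}\tau=O^*(\delta^{11})$. By the rate bound in Proposition 1, for every $k>0$,

$$
|k-\bar k(\alpha)|\le|\xi^\circ|+O^*(\delta^{11}).\tag{10}
$$

The *blocks of a program* (8) are the $q$-blocks with $q(\alpha)=\delta^9p_i((\alpha-\lambda)/\delta^4)$ for $i=1,\dots,L$. These polynomials have coefficients $O^*(\delta)$.

*The record.* Put $u^*=3k_0/2$. The record consists of five consecutive experiments, which begin as follows.

| Experiment $e$ | Opening doses | Closing dose |
|---|---|---|
| 0 | warm-up | $u^*-\delta^{10}$ |
| 1 | warm-up with its last dose raised by $\delta^7$ | $u^*-\delta^7$ |
| 2 | warm-up with its last dose lowered by $\delta^7$ | $u^*+\lambda\delta^7$ |
| 3 | warm-up, then the blocks of $F_w$ | $u^*$ |
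| 4 | warm-up, then the blocks of $F_{-w}$ | $u^*$ |

Each closing dose is followed by a *hold* of $W$ doses $k_0$, with a measurement in its last hour, and then by $W$ zero doses. All doses lie in $[0,2k_0]$.

Let $Y$ be the midpoint of $\mathcal Y$ and let $\nu=b_0G\delta^{10}/2$. The recorded value is $Y-2\nu$ in experiment 0 and $Y$ in the other four. This record is computable in time polynomial in $S$.

*Concentrations.* Let $X_e$ be the concentration just after the closing dose when experiment $e$ starts from $x=0$. Let $X^*=\tau+\phi_\alpha(\xi^\circ)+u^*-k$. Writing $\xi^\pm=\max\{\pm\xi,0\}$, we obtain from (2), for all parameters,

$$
\begin{aligned}
X_0-X^*&=-\delta^{10},\\
X_1-X^*&=-(1-\alpha)\min\{\delta^7,(\xi^\circ)^-\},\\
X_2-X^*&=-(\alpha-\lambda)\delta^7-(1-\alpha)\min\{\delta^7,(\xi^\circ)^+\}.
\end{aligned}\tag{11}
$$

Now suppose that $\alpha=\lambda+\delta^4a$ with $0\le a\le1/\delta$. Suppose also that $|\xi^\circ|$ and $|k-\bar k(\alpha)|$ are at most $\epsilon$, where $\epsilon=O^*(\delta^{10})$. Then $k-k_0=O^*(\delta^3)$, and in (8) we have $z_i=O^*((1+a)^2)$.

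Let $\xi^{(i)}$ be the value after $i$ blocks of the program, with $\xi^{(0)}=\xi^\circ$. The map $\alpha^2\phi_\alpha$ is 1-Lipschitz, and $|\alpha^2\phi_\alpha(z)-\lambda^2\phi_\lambda(z)|\le3(\alpha-\lambda)|z|$. Thus (9) gives

$$
|\xi^{(i)}-\delta^9z_i|\le|\xi^{(i-1)}-\delta^9z_{i-1}|+3\delta^{13}a|z_{i-1}|+3\epsilon .
$$

By induction $\xi^{(i)}=O^*(\delta^7)$, which justifies (9) at the next block. Summing the errors and applying the closing dose gives

$$
\begin{aligned}
X_3-X^*&=\delta^9\phi_\alpha(F_w(a))+O^*\big(\epsilon+\delta^{13}(1+a)^3\big),\\
X_4-X^*&=\delta^9\phi_\alpha(F_{-w}(a))+O^*\big(\epsilon+\delta^{13}(1+a)^3\big).
\end{aligned}\tag{12}
$$

*Measurements.* Let $\theta$ be feasible. Because of the zero doses, each experiment starts from $x\le\beta^W\max\mathcal X=O^*(\delta^{11})$. Since $h$ is 1-Lipschitz, its concentrations are within $O^*(\delta^{11})$ of those obtained from $x=0$.

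Let $\psi(x)=h(x)+k_0$, with $i$th iterate $\psi^i$, and define

$$
R(X)=y_b+b\sum_{s=0}^{W-1}g_s\,\psi^{W-s}(X).
$$

This function is nondecreasing and is the same for all five experiments. Unroll (3) over the hold. The vector $v$ at its start is bounded by feasibility and is multiplied by $\Gamma^W$. The predicted measurement in experiment $e$ is therefore

$$
y^{(e)}=R(X_e)+O^*(\delta^{11}).\tag{13}
$$

*Part (i).* Let $a\in[0,1]$ be the zero of $r_j$. Take

$$\alpha=\lambda+\delta^4a\in\mathcal A,\qquad k=\bar k(\alpha)\in\mathcal K,\qquad b=b_0,$$

and choose $y_0=y_{b0}=y_b$ so that $R(X^*)=Y$.

We first check feasibility. Started from zero, each experiment has $\xi\le O^*(\delta^7)$ before its closing dose. From that dose to the end of the hold it has $\xi=k_0/2+O^*(W\delta^4)$, and the same is true of a hold started from $X^*$. These concentrations are at most $k_0/(1-\lambda)+3k_0/4\le\bar x-k_0/4$. By induction over the five experiments, the actual concentrations differ from them by $O^*(\delta^{11})$ and stay in $[0,\bar x]$.

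It follows that $y_b\in[Y-b_0G\bar x,\,Y]$. Since $v_0=0$, equation (3) gives $y_t\in[y_b,\,y_b+b_0G\bar x]$. Each $y_{bt}$ is a convex combination of values in this interval. By Assumption 1, $\theta$ is feasible.

Since $w(j)=0$, we have $F_w(a)=F_{-w}(a)=0$. Equations (11) and (12), with $\epsilon=O^*(\delta^{11})$, give $X_e-X^*=O^*(\delta^{11})$ for $e\ge1$. All holds stay above the threshold, where $\psi$ is a translation. Hence

$$
R(X_e)=Y+b_0(X_e-X^*)\sum_{s<W}g_s,\qquad\sum_{s<W}g_s=G+O^*(\delta^{11}).
$$

By (13) all five residuals are $O^*(\delta^{11})$. Thus $\ell(\theta)\le\nu/\rho$.

*Part (ii).* Let $\theta\in\mathcal C(\nu)$. Then $y^{(e)}-y^{(0)}\ge\nu$ for $e=1,\dots,4$. By (13) we have $R(X_e)>R(X_0)$, and so

$$
X_e-X^*>-\delta^{10}\qquad(e=1,\dots,4).
$$

Both terms in the last line of (11) are nonpositive. The cases $e=1,2$ therefore give $\alpha-\lambda<\delta^3$ and $|\xi^\circ|<\delta^{10}/(1-\bar\alpha)$. So $a=(\alpha-\lambda)/\delta^4$ lies in $[0,1/\delta]$, and by (10) we may apply (12) with $\epsilon=O^*(\delta^{10})$.

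Since $\alpha\ge\lambda$, the cases $e=3,4$ now give

$$F_w(a)\ge-O^*(\delta),\qquad F_{-w}(a)\ge-O^*(\delta).$$

By Proposition 3, $a$ lies in some $I_j$, and $|w(j)|=O^*(\delta)$. A nonzero value of $w$ has absolute value at least $2^{-S}$. Hence $w(j)=0$. ∎

### Proof of Theorem 2

ETH implies that Subset Sum with $p$ nonnegative integers of $O(p)$ bits cannot be solved in time $2^{o(p)}$. This follows from the sparsification lemma (Impagliazzo et al. 2001) and the standard reduction from 3-SAT (Cormen et al. 2009, Section 34.5.5).

Take such an instance with target $s_0$. Let $K=\lceil\sqrt p\rceil$, pad with zeros to $K^2$ items, and split them into $K$ groups of $K$. Let $n=2^K$, and let $Z$ be one plus the sum of the target and all items. Define

$$
w_i(d)=\frac{(\text{sum of the $d$th subset of group }i)-s_0/K}{Z}.
$$

This is an additive weight. It has a zero exactly when the instance is solvable.

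For any constant $\rho$, Proposition 4 produces a record and a level $\nu$ of total length $N\le2^{O(K)}$ in time $2^{O(K)}$. If the instance is solvable, then $\ell^*\le\nu/\rho$. Otherwise $\mathcal C(\nu)$ is empty, and $\ell^*>\nu$ because the feasible set is compact. A decision algorithm distinguishes these cases, and so does a constant factor approximation when $\rho$ is large enough. Running time $N^{o(\log N)}$ would thus solve Subset Sum in time $2^{o(K^2)}=2^{o(p)}$. ∎

### Proof of Theorem 3

Apply Proposition 4 with $n=2^K$, $w=0$ and $\rho=1$. The record has at most $2^{C_1K}$ doses for a constant $C_1$. Given $T$, take $K=\lfloor(\log_2T)/C_1\rfloor$ and append zero doses to reach length $T$. This can only shrink the feasible set, and the parameters constructed for part (i) remain feasible.

Split $\mathcal C(\nu)$ according to which of the disjoint closed intervals $\lambda+\eta I_j$ contains $\alpha$. This gives $2^{K^2}=T^{\Omega(\log T)}$ nonempty compact parts. A minimizer of $\ell$ on one part is a local minimizer on the feasible set, since every nearby feasible point lies in the same part or has loss above $\nu$. By the proof of Theorem 1(ii), each pattern contributes $T^{O(1)}$ components. There are therefore $T^{\Omega(\log T)}$ patterns. ∎
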